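\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Stable recovery of bilevel causal signals at the rate of innovation
using totally positive sampling kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bilevel causal signal with maximal local rate of innovation $R$ is known to be
determined by its uniform samples at any rate $\tau\ge R$, if the kernel is causal
and positive on the first sampling period. We study the effect of noise when the
number of transitions is unlimited. For B-splines of order at least two and for all
continuous P\'olya frequency kernels, the Gaussian included, the optimal worst-case
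error in the transition positions has exact order $\eps/\sqrt{\eps+\eta}$. Here
$\eps\le1$ bounds the noise and $\tau\ge(1+\eta)R$, $0\le\eta\le1$. Thus recovery is
stable even at the critical rate, with error of order $\sqrt\eps$. Among Lipschitz
kernels that decay exponentially together with their derivatives, none has a better
order. In that class we characterize the totally positive kernels that are stable at
the critical rate, and find their optimal error. For those of them that are causal
and compactly supported, a sequential algorithm attains it up to a constant. We also
find the minimax error in Gaussian noise for the two families above, and a winding
number obstruction showing that positivity of the kernel does not imply stability.
\end{abstract}

\section{Introduction}

Let the sampling period be the unit of time, and let $0\le\eta\le1$. Denote by
$X_\eta$ the set of {\em bilevel causal signals}
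\begin{equation}\label{signal}
x(t)=\sum_{i\ge1}(-1)^{i-1}\chi_{[t_i,\infty)}(t),\qquad
t_1\ge0,\quad t_{i+1}-t_i\ge1+\eta,
\end{equation}
with finitely or infinitely many transition positions $t_i$. The maximal local rate
of innovation $R=\sup_i(t_{i+1}-t_i)^{-1}$ is at most $1/(1+\eta)$. So $\eta$
measures the oversampling, and $\eta=0$ is the {\em critical rate}. The samples of
$x$ with kernel $h$ are
\[
Sx(n)=x*h(n)=\int h(n-t)x(t)\,dt,\qquad n\in\Z,
\]
and we use the same notation when $x(t)dt$ is replaced by a measure. Put
$d(x,x')=\min\{1,\sup_i|t_i-t_i'|\}$ if $x$ and $x'$ have equally many transitions,
and $d(x,x')=1$ otherwise. The optimal error for noise of size $\eps$ is
\[
\Err(\eps,\eta)=\inf_{\mathcal A}\ \sup\big\{d(\mathcal A(y),x):\
x\in X_\eta,\ \|y-Sx\|_\infty\le\eps\big\},
\]
where $\mathcal A$ runs over all recovery procedures. Recovery is {\em stable at the
critical rate} if $\Err(\eps,0)\to0$ as $\eps\to0$.

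Vetterli, Marziliano and Blu \cite{vmb} recovered bilevel signals at the critical
rate from noiseless box and hat spline samples. Ramesh, Atallah and Sun \cite{ras}
did so for every causal kernel positive on $(0,1)$. They showed that the recovery is
unstable for $h=\chi_{[0,2)}$, reported simulations with ten transitions, and left
the noise analysis open. General results on nonlinear sampling \cite{me,sun} take
stability of the sampling map, or of its linearization, as a hypothesis. Infinite
pulse streams are sampled at the rate of innovation in \cite{gte}, using several
channels that split the problem into finite ones. Periodic discrete binary signals
are recovered from low frequencies in \cite{mao}.

The closest result known to us is linear. It involves the alternating periodization
\[
E(t)=\sum_{n\in\Z}(-1)^nh(n-t)=-E(t+1),
\]
which is the Zak transform of $h$ at frequency $1/2$, up to reflection. For a
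continuous P\'olya frequency function $h$, the Kadets-type theorem of de Dios Pont,
Gr\"ochenig, Liehr, Shafkulovska and Taylor \cite{dglst} shows that the matrix
$(h(n-t_i))$ is invertible if there is one $t_i$ between any two consecutive zeros of
$E$, at a distance bounded below from those zeros; see also \cite{kw}. Up to signs,
this matrix is the derivative of $S$. The transitions in (\ref{signal}), however, may
cross the zeros of $E$ or stay on them for any length of time. The derivative then
has no uniform lower bound, and we must also compare signals that are far apart.

We call a real kernel $h$ {\em admissible} if it is Lipschitz and
$|h(t)|+|h'(t)|\le Ce^{-\alpha|t|}$ a.e.\ for some $\alpha>0$. We call it {\em totally
positive} if it is admissible, $\Phi(t):=\sum_nh(n-t)>0$ for all $t$, and
\[
\det\big(h(n_i-s_j)\big)_{i,j=1}^m\ge0
\quad\text{for all $m$, integers } n_1<\dots<n_m\text{ and reals }s_1<\dots<s_m .
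\]
The B-splines $\chi_{[0,1)}*\dots*\chi_{[0,1)}$ of order at least two and the
continuous P\'olya frequency functions are examples \cite{karlin}. The latter include
Gaussians and cascades of two or more first order low-pass filters. For an integer
$L\ge1$, let $r(L)$ be the largest length, not exceeding $1$, of an interval on which
$|E|\le1/L$, and set
\[
\Lambda(s)=\min\{L\ge1:\ r(L)\le sL\},\qquad s>0.
\]

In this paper we prove that, for every totally positive kernel whose $E$ vanishes on
no interval,
\begin{equation}\label{law}
\Err(\eps,\eta)\asymp\eps\,\Lambda(\eps+\eta),\qquad 0<\eps\le1,\quad0\le\eta\le1,
\end{equation}
with constants depending only on $h$. If $E$ vanishes on an interval, recovery is not
stable at the critical rate; see Theorem \ref{bounded.tm}. For the B-splines and
P\'olya frequency functions above, (\ref{law}) reads
$\Err(\eps,\eta)\asymp\eps/\sqrt{\eps+\eta}$, and no admissible kernel has a better
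order. For these two families, Theorem \ref{gauss.tm} gives the corresponding law in
Gaussian noise. Theorem \ref{winding.tm} shows that total positivity cannot be
replaced by the positivity assumed in \cite{ras}.

The proof first identifies all ambiguities among two-sided signals: they are pairs of
square waves (Theorem \ref{rigid.tm}). It then shows that causal signals with close
samples cannot drift into such an ambiguity, because the phases $t_i-i$ never
decrease. We use the alternating vector criterion for totally positive matrices of
de Boor, Friedland and Pinkus \cite{bfp}, in the finite form of Lemma
\ref{matrix.lem}, and Beurling's method of weak limits of translates. The zeros of
Zak transforms of totally positive functions have been studied in Gabor analysis
\cite{ks,dglst}; Lemma \ref{zak.lem} proves what we need of them. Throughout, $c$ and
$C$ denote positive constants, which in the theorems depend only on $h$.

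\section{Recovery of two-sided bilevel signals}\label{rigid.sec}

In this section we drop causality and describe exactly when uniqueness fails. A
{\em two-sided bilevel signal} is a right-continuous function $\R\to\{0,1\}$ whose
jumps are at least $1$ apart. Let $\Pi=\sum_{i\in\Z}\chi_{[2i,2i+1)}$ be the square
wave.

\begin{theorem}\label{rigid.tm}
Let $h$ be totally positive, and assume that $E$ vanishes on no interval. Then the
zero set of $E$ is a translate $t^\circ+\Z$ of the integers, and the following hold.
\begin{itemize}
\item[(i)] Two distinct two-sided bilevel signals have the same samples if and only
if they are $\Pi(\cdot-a)$ and $\Pi(\cdot-b)$ with $a<b\le a+1$ and $\int_a^bE=0$.
\item[(ii)] Let $z=\sum_ic_i\delta_{t_i}$ have bounded coefficients and atoms at least
$1$ apart. If $Sz=0$, then $z$ is a multiple of $\sum_k(-1)^k\delta_{t^\circ+k}$.
\end{itemize}
\end{theorem}

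We need three lemmas. A matrix is totally positive if all its minors are nonnegative.
Such a finite matrix does not increase the number of sign changes of a vector, and it
is a limit of matrices with all minors positive \cite{pinkus}. If $h$ is totally
positive and the nonnegative measures $\mu_k$ are supported in consecutive intervals
$[s_k,s_{k+1}]$, then $(S\mu_k(n))_{n,k}$ is totally positive, by multilinearity of
determinants.

\begin{lemma}\label{matrix.lem}
Let $A=(A_{nk})$ be a finite totally positive matrix indexed by consecutive integers,
and let $w_n>0$. If $v_k:=\sum_n(-1)^{n+k}w_nA_{nk}>0$ for all $k$, then
$\sum_kv_k|c_k|\le\sum_nw_n|(Ac)_n|$ for every real vector $c$.
\end{lemma}

\begin{proof}
Let $A$ have $m$ columns. Adding zero rows and approximating, we may assume that $A$
has at least $m$ rows and that all its minors are positive. The right side is then a
norm, and by convexity it suffices to consider an extreme point $c$ of its unit ball.
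The vector $Ac$ has at least $m-1$ zero entries, since otherwise we could move $c$
along a line while preserving these entries and the norm. By Cramer's rule, $c$
alternates in sign. Hence $\sum_kv_k|c_k|=|\sum_n(-1)^nw_n(Ac)_n|\le1$.
\end{proof}

\begin{lemma}\label{zak.lem}
Let $h$ be as in Theorem \ref{rigid.tm}. After a translation of $h$, the following
hold.
\begin{itemize}
\item[(i)] $E(0)=0$, $E>0$ on $(0,1)$, and $E/\Phi$ is nondecreasing on a closed
interval $U$ of length $1$ with $0$ in its interior.
\item[(ii)] A bounded sequence $(c_k)$ with $\sum_kc_kh(n-k)=0$ for all $n$ is a
multiple of $((-1)^k)$.
\item[(iii)] Let $\mu=\delta_0$, or let $\mu$ be Lebesgue measure on $[a,b]$, where
$a<0<b\le a+1$ and $\int_a^bE=0$. Then
$\kappa(\mu):=\sum_n(-1)^nn\,S\mu(n)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For real $u$, the function $\sum_{|n|\le M}((-1)^n-u)h(n-t)$ has at most $2M$
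sign changes. On $[-M+K,M-K]$ it differs from the $2$-periodic function $E-u\Phi$ by
$O(e^{-\alpha K})$. Thus $E-u\Phi$ cannot alternate in sign at four points of one
period, as that would give $4M-O(1)$ sign changes. Let $t_+$ be a maximum point of
$E/\Phi$, so that $t_+-1$ is a minimum point. If $(E/\Phi)(s)>u>(E/\Phi)(s')$ with
$t_+-1\le s<s'\le t_+$, then $E-u\Phi$ alternates at $t_+-1,s,s',t_+$. So $E/\Phi$ is
nondecreasing on $U=[t_+-1,t_+]$. Its zero set in $U$ is an interval, hence by
assumption a single interior point, which we move to $0$.

(ii) Let $\nu\ne0$ be a nonnegative measure supported in an interval of length $1$.
The function $P_\nu(\zeta)=\sum_nS\nu(n)\zeta^n$ is analytic in an annulus around the
unit circle, $P_\nu(1)>0$, and the Toeplitz matrix $(S\nu(n-k))$ is totally positive.
By Edrei's factorization \cite{edrei}, the generating function of such a sequence has
only negative real zeros in its annulus of convergence. Taking $\nu=\delta_0$, we see
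that the distribution $\sum_kc_k\zeta^k$ on the circle is supported at $-1$. So
$(-1)^kc_k$ is a bounded polynomial in $k$, that is, a constant.

(iii) Put $b=1/2$ if $\mu=\delta_0$, and let $f=P_\mu/P_{\delta_b}$. We have
$P_{\delta_b}(-1)=E(b)>0$, $f(-1)=0$ and $f(1)>0$. Apply the result of Edrei to
$\mu+\beta\delta_b$ and $\mu+\beta\delta_{b-1}$, $\beta\ge0$. Since
$P_{\delta_{b-1}}=P_{\delta_b}/\zeta$, neither $f$ nor $\zeta f$ takes a value in
$(-\infty,0]$ at a nonreal point. A real analytic function with a zero of order at
least three, or of order two with positive leading coefficient, takes negative values
at nearby nonreal points. Hence the zero of $f$ at $-1$ is simple.

For $0\le\varphi<\pi$, the continuous argument of $f(e^{i\varphi})$ starting from $0$
lies in $(-\pi,\pi-\varphi)$. As $\varphi\to\pi$, we have
$f(e^{i\varphi})\sim if'(-1)(\pi-\varphi)$. Therefore $f'(-1)<0$, and
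$\kappa(\mu)=-P_\mu'(-1)>0$.
\end{proof}

For the rest of this section we normalize $h$ as in Lemma \ref{zak.lem}. Define
$\xi\in(0,1)$ by $\int_0^\xi E=\int_\xi^1E$. A {\em chain} is a representation
$z=\sum_{k\in\Z}\sigma_k\mu_k$, where $\sigma_k=\pm1$ and the $\mu_k$ are nonnegative
measures with uniformly bounded masses $\|\mu_k\|$, such that
\[
\operatorname{supp}\mu_k\subset[s_k,s_{k+1}],\qquad s_k\le k+\xi\le s_{k+1},\qquad
m_k:=(-1)^k\int E\,d\mu_k\ge0 .
\]
Put $\lambda_k=\sum_n(-1)^{n+k}(n-k)S\mu_k(n)$. The right (left) end of the chain is
{\em quiet} if there are $k_j\to+\infty$ ($k_j\to-\infty$) with
$\|\mu_{k_j+l}\|\to0$ for every $l$. The right end is {\em active} if
$\limsup_{k\to+\infty}\lambda_k<0$, and the left end is {\em active} if
$\liminf_{k\to-\infty}\lambda_k>0$. For $\mu$ as in Lemma \ref{zak.lem}(iii), note that
\begin{equation}\label{lambda}
\lambda_k=\kappa(\mu)\ \text{ if }\mu_k=\mu(\cdot-k),\qquad
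\lambda_k=-\kappa(\mu)\ \text{ if }\mu_k=\mu(\cdot-k-1).
\end{equation}

\begin{lemma}\label{chain.lem}
If $z$ is a chain and $Sz=0$, then $\sum_km_k<\infty$. If in addition each end is
quiet or active, then no end is active and $m_k=0$ for all $k$.
\end{lemma}

\begin{proof}
Let $w:\R\to(0,1]$ satisfy $|(\log w)'|\le\theta$, where $\theta<\alpha/2$ is small.
Put $v_k=\sum_n(-1)^{n+k}w(n)S\mu_k(n)$, with positive and negative parts $v_k^\pm$.
We have
\[
u_k:=\sum_n(-1)^{n+k}w(n)h(n-k-\xi)=w(k)\big(E(\xi)+O(\theta)\big)\ge c\,w(k),
\]
and $\sum_nw(n)h(n-k-\xi)\le Cw(k)$. Let $K=\{k_1,\dots,k_2\}$ and
$z_K=\sum_{k\in K}\sigma_k\mu_k$. Apply Lemma \ref{matrix.lem} to the columns
$S(\mu_k+\beta_k\delta_{k+\xi})$, $k\in K$, with $\beta_k>v_k^-/u_k$ and
$c_k=\sigma_k$. Letting the rows exhaust $\Z$, and then
$\beta_k\downarrow v_k^-/u_k$, we obtain
\[
\sum_{k\in K}v_k^+\le C\sum_{k\in K}v_k^-+\sum_nw(n)|Sz_K(n)|.
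\]
For $n\in K$, write $Sz_K(n)=-S(z-z_K)(n)$. The last sum is then at most
$C\sum w(n)e^{-\alpha|n-j|}\|\mu_j\|$, taken over the pairs $(n,j)$ with exactly one
member in $K$. With $D(k)=\sum_je^{-\alpha|j-k|}\|\mu_j\|$, this gives
\begin{equation}\label{weighted}
\sum_{k\in K}v_k^+\le C\sum_{k\in K}v_k^-+Cw(k_1)D(k_1)+Cw(k_2)D(k_2).
\end{equation}
For $w=1$ we have $v_k=m_k$, and the first assertion follows.

For the second, let $f(t)=(1+e^{\theta t})^{-1}$ and let $M$ be a positive integer.
Put $w_+(t)=f(t-M)$ if the right end is active, and $w_+=1$ otherwise. Put
$w_-(t)=f(-t-M)$ if the left end is active, and $w_-=1$ otherwise. The function
$w=w_++w_--1$ is a positive constant multiple of $w_+w_-$, so $|(\log w)'|\le\theta$.
At an active end $w\to0$, and at a quiet end $D\to0$ along a sequence. Hence
(\ref{weighted}) gives $\sum_{k\in\Z}v_k^+\le C\sum_{k\in\Z}v_k^-$.

Since $|f''(t+u)|\le\theta e^{\theta|u|}|f'(t)|$, Taylor's formula yields, uniformly
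in $k$ and $M$,
\[
v_k=w(k)m_k+w_+'(k)\big(\lambda_k+O(\theta)\big)+w_-'(k)\big(\lambda_k+O(\theta)\big).
\]
Fix $\theta$ small and $k_0$ large, so that the second term is at least $c|w_+'(k)|$
for $k\ge k_0$, and the third is at least $c|w_-'(k)|$ for $k\le-k_0$. Now let
$M\to\infty$. Then $w\to1$ pointwise, while $\sum_{k<k_0}|w_+'(k)|$ and
$\sum_{k>-k_0}|w_-'(k)|$ tend to $0$. Thus $\sum_kv_k^-\to0$. If $a$ is the number of
active ends, it follows that
\[
0=\lim_{M\to\infty}\sum_kv_k^+\ge\sum_km_k+c\,a\sum_k|f'(k)|.
\]
So $a=0$ and all $m_k$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid.tm}]
The assertion on the zeros is Lemma \ref{zak.lem}(i), and in our normalization
$t^\circ=0$.

{\em Proof of (ii).} By Lemma \ref{zak.lem}(ii), it suffices to show that $z$ is
supported on $\Z$. Suppose that it is not. Let $\mu_k$ be the restriction of $|z|$ to
$(k,k+1]$, with one exception. If $z$ has atoms at all integers $k\le k_0$, with $k_0$
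maximal, then it has no other atom in $(-\infty,k_0+1]$, and for $k\le k_0$ we let
$\mu_k$ be the atom of $|z|$ at $k$. This is a chain with $s_k=k$, so
$\sum_i|c_iE(t_i)|=\sum_km_k<\infty$.

Every weak limit of integer translates $z(\cdot+k)$, $k\to\pm\infty$, is therefore
supported on $\Z$ and has zero samples. It equals $u\sum_j(-1)^j\delta_j$ for some
$u$. If $0$ is such a limit at a given end, that end is quiet. Otherwise $|u|$ is
bounded below at that end, by compactness. For every $k$ far enough out, $z$ then has
an atom at $k+o(1)$ with mass bounded below. The offsets of these atoms from the
integers are nondecreasing, because the atoms are at least $1$ apart. So the offsets
are nonpositive at the right end, where $\mu_k$ is the atom near $k+1$. They are
nonnegative at the left end, where $\mu_k$ is the atom near $k$; the exception above
covers zero offsets. By (\ref{lambda}) and continuity, the end is active.

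Lemma \ref{chain.lem} now gives $m_k=0$ for all $k$. So $z$ is supported on $\Z$, a
contradiction.

{\em Proof of (i).} Any two distinct translates of $\Pi$ can be written as
$\Pi(\cdot-a)$ and $\Pi(\cdot-b)$ with $a<b\le a+1$. Their difference has samples
$(-1)^n\int_a^bE$. It remains to show that if $z=x-x'\ne0$ and $Sz=0$, then $x$ and
$x'$ are translates of $\Pi$.

Call $[k,k+1)$ the cell $k$, and call $\int_A|zE|$ the {\em weight} of a set $A$. A cell
is {\em mixed} if $z$ takes both values $\pm1$ in it. In a mixed cell the two signals
jump in opposite directions, at points $k+a_k$ and $k+b_k$ with $0<a_k\le b_k<1$. By
the separation of the jumps,
\begin{equation}\label{mixed}
z=\pm1\text{ on }[k-1+b_k,k+a_k),\quad z=0\text{ on }[k+a_k,k+b_k),\quad
z=\mp1\text{ on }[k+b_k,k+1+a_k).
\end{equation}
The left and right parts of the cell have positive weights $p_k=\int_0^{a_k}E$ and
$q_k=\int_{b_k}^1E$. A {\em run} is a maximal set of consecutive mixed cells. Along a
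run $a_k$ and $b_k$ are nondecreasing, so $p_k$ is nondecreasing and $q_k$ is
nonincreasing.

Call a mixed cell {\em early} if $p_k<q_k$ and {\em late} if $p_k>q_k$. If $p_k=q_k$,
call it late when its run is unbounded to the left, and early otherwise. In each run
the early cells precede the late ones. We transfer the left part of each early cell
to the preceding cell, and the right part of each late cell to the following cell.
That is, we put $s_k=k+a_k$ if $k$ is early, $s_k=k-1+b_{k-1}$ if $k-1$ is late, and
$s_k=k$ otherwise. Let $\mu_k=|z|\chi_{[s_k,s_{k+1})}\,dt$.

An early cell has $a_k\le\xi$ and a late cell has $b_k\ge\xi$, so
$s_k\le k+\xi\le s_{k+1}$. By (\ref{mixed}), $z$ has only one sign on $[s_k,s_{k+1})$.
We check $m_k\ge0$ in three cases.

{\bf Case 1}: The cell $k$ is early. If $k+1$ is early, then
$m_k=q_k-p_{k+1}\ge q_{k+1}-p_{k+1}\ge0$. Otherwise $m_k=q_k>0$.

{\bf Case 2}: The cell $k$ is late. If $k-1$ is late, then
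$m_k=p_k-q_{k-1}\ge p_{k-1}-q_{k-1}\ge0$. Otherwise $m_k=p_k>0$.

{\bf Case 3}: The cell $k$ is not mixed. Then $m_k$ is its weight, less $q_{k-1}$ if
$k-1$ is late, and less $p_{k+1}$ if $k+1$ is early. In the first event,
(\ref{mixed}) shows that $[k,k+\xi)$ has weight at least
$\min\{p_{k-1},\int_0^\xi E\}\ge q_{k-1}$. In the second, $[k+\xi,k+1)$ likewise has
weight at least $p_{k+1}$.

Thus we have a chain, and $\sum_km_k<\infty$. By Case 2, a run unbounded to the right
has $p_k\le q_k$ throughout, since otherwise $m_k$ would not tend to $0$. By Case 1, a
run unbounded to the left has $p_k\ge q_k$ throughout. If all cells are mixed, then
$p_k=q_k$ for all $k$, and by monotonicity $a_k$ and $b_k$ are constant. The phases of
the jumps of $x$ and $x'$ are nondecreasing with constant sum, so both signals are
translates of $\Pi$.

Suppose that some cell is not mixed. A run unbounded to the right then consists of
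early cells, and along it $q_k-p_{k+1}\to0$ and $\lim p_k>0$. So $\mu_k(\cdot+k+1)$,
which is Lebesgue measure on $[b_k-1,a_{k+1}]$, converges to a measure as in Lemma
\ref{zak.lem}(iii). By (\ref{lambda}) the right end is active. In the same way, a run
unbounded to the left consists of late cells and makes the left end active.

In a finite run, every early cell $k$ has $p_k\le p_j\le q_j=m_j$, where $j$ is the
last early cell. Every late cell $k$ has $q_k\le m_{j'}$, where $j'$ is the first late
cell. Hence, at an end without an unbounded run, the transferred weights tend to $0$,
and so does $\int|E|\,d\mu_k$. Since $|z|\le1$ and $E\ne0$ a.e., this end is quiet.

By Lemma \ref{chain.lem}, all runs are finite and all $m_k$ vanish. But a finite run
contains a cell with $m_k>0$. So no cell is mixed, every cell has weight $m_k=0$, and
$z=0$. This contradiction completes the proof.
\end{proof}

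\section{Stable recovery of bilevel causal signals}

In this section we bound the distance between two causal signals by the difference of
their samples, and we derive a recovery algorithm. For a sequence $e$ and an integer
$L\ge1$, let
\[
\|e\|_{[L]}=\sup_W\Big|\sum_{n\in W}(-1)^ne_n\Big|,
\]
where $W$ runs over the sets of at most $L$ consecutive integers. Note that
$\|e\|_\infty\le\|e\|_{[L]}\le L\|e\|_\infty$.

\begin{theorem}\label{stable.tm}
Let $h$ be totally positive, and assume that $E$ vanishes on no interval. There are
$C$ and $\eps_0>0$, depending only on $h$, such that the following hold for
$0\le\eta\le1$, $x,x'\in X_\eta$ and $e=Sx-Sx'$.
\begin{itemize}
\item[(i)] For every $L\ge1$, we have $d(x,x')\le C(\|e\|_{[L]}+r(L))$. The term
$r(L)$ may be omitted if $r(L)\le\eta L$.
\item[(ii)] Let $h$ also be causal, let $0<\eps\le\eps_0$, and suppose that
$|e_n|\le\eps$ for $n\le N$. If one of $t_i,t_i'$ exists and is at most
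$N-C\Lambda(\eps+\eta)\log(1/\eps)$, then both exist and
$|t_i-t_i'|\le C\eps\Lambda(\eps+\eta)$.
\end{itemize}
\end{theorem}

The normalization of Lemma \ref{zak.lem} is reached by translating $h$ to the right,
and the signals to the left, by less than $2$. This preserves the samples and the
causality of $h$. We assume it during the proof, where we use only that the signals
vanish near $-\infty$. The first lemma matches the transitions of the two signals.

\begin{lemma}\label{match.lem}
For $0<\gamma<1/2$ there are $\eps_0>0$ and $K$ with the following property. Let
$x,x'\in X_0$, let $N\in\Z\cup\{\infty\}$, and let $|e_n|\le\eps_0$ for $n\le N$. If one
of $t_i,t_i'$ exists and is at most $N-K$, then both exist and $|t_i-t_i'|\le\gamma$.
\end{lemma}

\begin{proof}
We use the terminology of the preceding proof for $z=x-x'$. Fix $\gamma'>0$. There
are $\eps_0$ and $K$ such that, if $|e_n|\le\eps_0$ for $|n-k|\le K$ and the cell $k$
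has weight at least $\gamma'$, then the cells $k-1$ and $k$ are mixed and
$|p_k-q_k|\le\gamma'$. Indeed, two-sided bilevel signals form a compact subset of
$L^1_{\rm loc}$. So translates of counterexamples with $\eps_0\to0$ and $K\to\infty$
would have as a limit two distinct signals with equal samples. For such a pair we
showed that all cells are mixed and $p_k=q_k$. This is a contradiction, since being
mixed is an open condition and $|p_k-q_k|=|\int_k^{k+1}zE|$ is continuous.

Suppose that a cell $k\le N-K$ has weight at least $3\gamma'$. Then $q_k\ge\gamma'$,
the cell $k-1$ is mixed, and $q_{k-1}\ge q_k\ge\gamma'$. So the cell $k-1$ has weight at
least $\gamma'$, the cell $k-2$ is mixed, and $q_{k-2}\ge\gamma'$. By induction all
earlier cells are mixed, which contradicts causality of the signals.

Thus all cells $k\le N-K$ have weight less than $3\gamma'$. If $\gamma'$ is small,
every interval of length $\gamma$ to the left of $N-K$ then contains a point where
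$x=x'$. So each transition of either signal up to $N-K-1$ lies within $\gamma$ of a
unique transition of the other. This correspondence preserves order, and counting
from the first transitions shows that it preserves indices up to $N-K-2$. Finally,
replace $K$ by $K+2$.
\end{proof}

\begin{lemma}\label{contract.lem}
There are $0<\gamma<1/2$ and $C$ with the following property. Let $x,x'\in X_\eta$
satisfy $0<d:=d(x,x')\le\gamma$, and put $\Delta_i=t_i'-t_i$. Let
$N\in\Z\cup\{\infty\}$ and $L\ge1$ be such that
\begin{equation}\label{hyp}
\|e\chi_{(-\infty,N]}\|_{[L]}\le\gamma d
\qquad\text{and}\qquad r(L)\le\max\{\gamma d,\eta L\}.
\end{equation}
Then $|\Delta_j|\le0.9\,d$ whenever $t_j\le N-CL$.
\end{lemma}

\begin{proof}
Put $\kappa=\kappa(\delta_0)>0$. We choose small constants $c_0\le1/\|\Phi\|_\infty$
and $\vartheta$, then $\gamma$ and $K$, and finally $C$. All depend only on $h$.

{\em Step 1: reduction to a scalar recursion.} We have $e_n=\sum_je_{n,j}$, where
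$e_{n,j}=(-1)^{j-1}\int_{t_j}^{t_j'}h(n-t)\,dt$. Let $k=k(i)$ be an integer nearest to
$t_i$, and define
\begin{align}
Q_i&=(-1)^{i+k}\Big(\sum_{n\le k}(-1)^ne_n-\sum_{j\le i}\sum_n(-1)^ne_{n,j}\Big)
\label{flux1}\\
&=(-1)^{i+k}\Big(\sum_{j>i,\ n\le k}-\sum_{j\le i,\ n>k}\Big)(-1)^ne_{n,j}.
\label{flux2}
\end{align}
All sums converge absolutely. Call $i$ {\em large} if $|\Delta_i|\ge d/4$ and
$t_i\le N-K$. We claim that, for $\gamma$ small and $K$ large, every large index $i$
has both neighbors $i\pm1$, and
\begin{equation}\label{local}
|t_{i+l}-k-l|\le\vartheta,\quad|\Delta_{i+l}-\Delta_i|\le\vartheta d\quad(|l|\le1),
\qquad|Q_i-\kappa\Delta_i|\le\vartheta d .
\end{equation}

Otherwise take counterexamples with $\gamma\to0$ and $K\to\infty$. Along a
subsequence, the measures $d^{-1}\sum_j(-1)^{j-i}\Delta_j\delta_{t_j-k}$ converge
weakly to a nonzero measure. Its samples vanish, by (\ref{hyp}) and $d\to0$. By Theorem
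\ref{rigid.tm}(ii) it equals $u\sum_l(-1)^l\delta_l$ with $u\ne0$. As the atoms are at
least $1$ apart, for every $l$ the index $i+l$ eventually exists, $t_{i+l}-k\to l$, and
$\Delta_{i+l}/d\to u$. In (\ref{flux2}) put $j=i+l$ and $n=k+l+m$. Dominated
convergence gives
\[
\frac{Q_i}d\to-u\Big(\sum_{0<l\le-m}-\sum_{-m<l\le0}\Big)(-1)^mh(m)
=u\sum_m(-1)^mm\,h(m)=u\kappa .
\]
This proves the claim.

Suppose now that $|\Delta_j|>0.9\,d$ and $t_j\le N-CL$. Exchanging the signals if
necessary, assume $\Delta_j>0$. Let $J$ be the maximal set of consecutive large
indices containing $j$. By (\ref{local}), on $J$ we have $\Delta_i\ge d/4$, and $k(i)-i$
is constant. The phases $a_i=t_i-k(i)$ and $b_i=t_i'-k(i)$ lie in $U$, and both
increase by at least $\eta$ at each step. By (\ref{flux1}),
\begin{equation}\label{recursion}
Q_i-Q_{i-1}=f_i+(-1)^ie_{k(i)}\quad(i-1,i\in J),\qquad
\text{where } f_i=\int_{a_i}^{b_i}E .
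\end{equation}
By (\ref{hyp}), the terms $(-1)^ie_{k(i)}$ in $m$ consecutive steps have a sum of
modulus at most $(m/L+1)\gamma d$. The number $\rho_i=f_i/\int_{a_i}^{b_i}\Phi$ is an
average of the nondecreasing function $E/\Phi$ over an interval that moves to the
right. So $\rho_i$ is nondecreasing on $J$.

{\em Step 2: if $i\in J$, $i\le j$ and $\Delta_i\ge d/2$, then $|\rho_i|<c_0/L$.}
Put $c_1=c_0\min\Phi/4$ and take $\gamma\le c_1/2$. If $\rho_i\ge c_0/L$, then
$f_l\ge c_1d/L$ for all $l\ge i$ in $J$. Hence
\begin{equation}\label{growth}
Q_{i+m}\ge Q_i+\frac{c_1dm}{2L}-\gamma d\qquad(m\ge0,\ i+m\in J).
\end{equation}
By (\ref{local}), this forces $\Delta_{i+m}\ge0.4\,d$ and $\Delta_{i+m+1}\ge d/4$. So
$J$ continues until the transitions pass $N-K$, advancing by at most $2$ at each
step. But $|Q_l|\le(\kappa+\vartheta)d$ on $J$, so (\ref{growth}) bounds $m$ by a
constant times $L$. This is a contradiction if $C$ is large.

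If $\rho_i\le-c_0/L$, we run (\ref{recursion}) backwards and obtain (\ref{growth})
with $i-m$ in place of $i+m$. Then $J$ has no first element, which is impossible.

{\em Step 3: crossing the zero of $E$.} By Step 2, $|\rho_j|<c_0/L$. Let $i$ be the
first index in $J$ with $|\rho_i|<c_0/L$. It suffices to prove that
\begin{equation}\label{goal}
|\Delta_j-\Delta_i|\le0.3\,d .
\end{equation}
Indeed, (\ref{local}) then gives $i-1\in J$ and $\Delta_{i-1}\ge d/2$, and Step 2
contradicts the choice of $i$.

Write $r=r(L)>0$ and $c_2=\min\Phi/\|\Phi\|_\infty$. The set
$I=\{t\in U:|E(t)/\Phi(t)|\le1/(L\|\Phi\|_\infty)\}$ is an interval containing $0$. We
have $|E|\le1/L$ on $I$, hence $|I|\le r$, and $|E|\ge c_2/L$ on $U\setminus I$. Both
$[a_i,b_i]$ and $[a_j,b_j]$ meet $I$, so $b_i\ge\min I$ and $a_j\le\max I$. With
$V=(a_j-a_i)+(b_j-b_i)$, it follows that
\[
f_j-f_i=\int_{b_i}^{b_j}E-\int_{a_i}^{a_j}E\ge\frac{c_2V-4r}L .
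\]
Also $|f_l|\le c_0\|\Phi\|_\infty d/L$ for $i\le l\le j$. Thus $V\le C_1(r+c_0d)$, where
$C_1$ depends only on $\Phi$. Take $c_0,\gamma\le1/(10C_1)$.

If $r\le d/(10C_1)$, then $|\Delta_j-\Delta_i|\le V\le0.2\,d$. Otherwise $V\le2C_1r$, and
(\ref{hyp}) gives $0<r\le\eta L$. Since $V\ge2\eta(j-i)$, we get $j-i\le C_1L$. Then
(\ref{recursion}) yields
\[
|Q_j-Q_i|\le\big(C_1c_0\|\Phi\|_\infty+(C_1+1)\gamma\big)d .
\]
Together with (\ref{local}), this implies (\ref{goal}) when $c_0$, $\vartheta$ and
$\gamma$ are small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable.tm}]
Take $\gamma$ from Lemma \ref{contract.lem}, and then $\eps_0\le1/2$ and $K$ from Lemma
\ref{match.lem}.

(i) If $\|e\|_\infty>\eps_0$, then $d(x,x')\le1\le\|e\|_{[L]}/\eps_0$. Otherwise
$d=d(x,x')\le\gamma$. If $d>0$, the conclusion of Lemma \ref{contract.lem} with
$N=\infty$ is false, so (\ref{hyp}) fails. Hence $\gamma d<\|e\|_{[L]}$, or else both
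$\gamma d<r(L)$ and $\eta L<r(L)$.

(ii) Since $r$ is nonincreasing,
\begin{equation}\label{choice}
r(L)\le\max\{\eps,\eta\}L\qquad\text{for }L=2\Lambda(\eps+\eta).
\end{equation}
For an integer $M\le N-K$, delete from both signals the transitions with
$\min\{t_i,t_i'\}>M$, counting a missing transition as $+\infty$. By Lemma
\ref{match.lem}, the resulting signals are at a distance $d_M\le\gamma$, which is
nondecreasing in $M$. As $h$ is causal, their samples with $n\le M$ are unchanged. If
$d_M\ge\eps L/\gamma$, they satisfy (\ref{hyp}) with $M$ in place of $N$. Therefore,
for a suitable integer $C$,
\[
d_{M-CL}\le\max\{0.9\,d_M,\ \eps L/\gamma\}.
\]
Iterating this inequality $O(\log(1/\eps))$ times proves (ii).
\end{proof}

The algorithm of \cite{ras} fixes each transition as soon as one sample depends on it.
It does not achieve these bounds.

\begin{example}
Let $h=\chi_{[0,1)}*\chi_{[0,1)}$, $t_i=i+3/4$ and $t_i'=i+b_i$, with $b_1=3/4+\eps$ and
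$\eps$ small. For $n\ge2$,
\[
\pm e_{n+1}=\int_{3/4}^{b_n}(1-t)\,dt-\int_{3/4}^{b_{n-1}}t\,dt .
\]
This vanishes if $b_n=1-(5/8-b_{n-1}^2)^{1/2}$, and then
$b_n-3/4\ge3(b_{n-1}-3/4)$. So an error of at most $\eps/4$ in the single sample
$Sx(2)$ makes that algorithm return the positions $t_i'$. Its error at least triples
at each step, until it exceeds $\sqrt{5/8}-3/4>0.04$.
\end{example}

Theorem \ref{stable.tm}(ii) suggests keeping several candidates instead, as in the
Viterbi algorithm \cite{forney}. Let $h$ be as in that theorem and supported in $[0,M]$,
with $M$ an integer. Suppose that $x\in X_\eta$ and $\|y-Sx\|_\infty\le\eps$. Put
$P=\lceil1/\eps\rceil$, $\eta'=\lfloor P\eta\rfloor/P$ and $C_h=(M+2)\|h\|_\infty$. Let
$G$ be the set of signals in $X_{\eta'}$ with transitions in $P^{-1}\Z$.

\smallskip
{\bf Stable Recovery Algorithm}:
\begin{quote}
{\em Step 1}: Set $n=0$, and start a list with the zero signal on $(-\infty,0)$.

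{\em Step 2}: Increase $n$ by $1$. Extend each member of the list to $(-\infty,n)$ in
all ways allowed in $G$. Discard the extensions $x'$ with
$|Sx'(n)-y_n|>(1+C_h)\eps$.

{\em Step 3}: Among members that agree on $[n-M-2,n)$, keep only one.

{\em Step 4}: Take any member as the current estimate, and return to Step 2.
\end{quote}
\smallskip

Rounding the transitions of $x$ down to $P^{-1}\Z$ gives a signal in $G$ and changes
the samples by at most $C_h\eps$. By induction, the list always contains a member that
agrees with this signal on $[n-M-2,n)$. After Step 3 it has at most $2(P+1)^{M+2}$
members, however large $n$ is. Each member, continued as a constant, lies in
$X_{\eta'}$ and has samples within $(2+C_h)\eps$ of those of $x$ up to time $n$. Note
that $(2+C_h)\eps+\eta'\ge\eps+\eta$. So for small $\eps$, Theorem \ref{stable.tm}(ii)
shows that the algorithm locates every transition within $C\eps\Lambda(\eps+\eta)$,
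after a delay of at most $C\Lambda(\eps+\eta)\log(1/\eps)$.

\section{Optimal recovery from noisy samples}

In this section we show that the preceding error bounds have the best possible order,
and that they can fail for kernels that are merely positive.

\begin{theorem}\label{bounded.tm}
Let $0<\eps\le1$ and $0\le\eta\le1$. For every admissible kernel,
\[
\Err(\eps,\eta)\ge c\,\eps\Lambda(\eps+\eta)\ge\frac{c'\eps}{\sqrt{\eps+\eta}} .
\]
If $h$ is totally positive and $E$ vanishes on no interval, then also
$\Err(\eps,\eta)\le C\eps\Lambda(\eps+\eta)$. A totally positive kernel gives stable
recovery at the critical rate if and only if $E$ vanishes on no interval.
\end{theorem}

\begin{proof}
For the upper bound, return any $x'\in X_\eta$ with $\|y-Sx'\|_\infty\le\eps$, and
apply Theorem \ref{stable.tm}(i) with $L$ as in (\ref{choice}).

For the lower bound we construct a test pair. Let $\ell\ge1$ be an integer, let
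$\beta>0$ and $0\le a<1$, and suppose that $I=[a,a+2\ell(\eta+\beta)]$ has length at
most $20$. For $0\le i\le2\ell$ put
\[
a_i=a+i(\eta+\beta),\qquad b_i=a_i+\beta\min\{i,2\ell-i\},
\]
and extend both sequences as constants on either side. They take values in $I$. Let
$x,x'\in X_\eta$ have the transitions $i+a_i$ and $i+b_i$, $1\le i\le2\ell$. Then
$d(x,x')=\min\{1,\beta\ell\}$.

When $i$ increases by $1$, the integral $\int_{a_i}^{b_i}h(m-t)\,dt$ changes by at most
$C(\beta+\beta\ell(\eta+\beta))e^{-\alpha|m|}\le C\beta e^{-\alpha|m|}$. Hence
\[
e_n=\sum_m(-1)^{n-m-1}\int_{a_{n-m}}^{b_{n-m}}h(m-t)\,dt
=(-1)^{n-1}\int_{a_n}^{b_n}E+O(\beta).
\]
For $n\notin[0,2\ell]$ we also have
$|e_n|\le C\sum_i(b_i-a_i)e^{-\alpha|n-i|}\le
C\beta e^{-\alpha\operatorname{dist}(n,[0,2\ell])}$. Therefore
\begin{equation}\label{test}
\|e\|_\infty+\ell^{-1/2}\|e\|_2\le C\beta\big(1+\ell\max_I|E|\big).
\end{equation}

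Let $s=\eps+\eta$, $L=\Lambda(s)$ and $\beta=c\eps$, with $c$ small. If $L\le2$, take
$\ell=1$ and $a=0$. If $L\ge3$, then $1\ge r(L-1)>s(L-1)$. As $|E|$ is $1$-periodic, we
can then take $\ell=\lfloor(L-1)/2\rfloor$ and choose $a$ so that $|E|\le1/(L-1)$ on
$I$. In both cases $\ell\ge L/4$, $\beta\ell\le1$, and $\|e\|_\infty\le\eps$ by
(\ref{test}). The data $y=Sx$ are consistent with both signals, so
$\Err(\eps,\eta)\ge\beta\ell/2\ge c\eps L/8$. The function $E$ is Lipschitz and has a
zero. Thus $r(L)\ge c/L$ for all $L$, and $\Lambda(s)\ge cs^{-1/2}$.

Finally, if $E$ vanishes on an interval, then $\eps\Lambda(\eps)\ge\inf_Lr(L)>0$. If it
does not, then $r(L)\to0$ by compactness. Since
$\Lambda(\eps)\le\max\{L,\lceil r(L)/\eps\rceil\}$ for every $L$, we get
$\eps\Lambda(\eps)\to0$.
\end{proof}

The unstable kernel $\chi_{[0,2)}$ of \cite{ras} has $E=0$. So does its totally
positive smoothing $\chi_{[0,2)}*\chi_{[0,1)}$, to which Theorem \ref{bounded.tm}
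applies. At the other extreme, say that $E$ has {\em simple zeros} if
$|E(t)|\ge c|t-t^\circ|$ near each zero $t^\circ$. Then $r(L)\asymp1/L$, and for a
totally positive kernel we obtain
\[
\Err(\eps,\eta)\asymp\eps/\sqrt{\eps+\eta}.
\]

\begin{example}
The zeros of $E$ are simple for both families named in the introduction. For a
B-spline of order at least two, $E$ is an Euler spline \cite{schoenberg}, and for a
Gaussian it is a theta function; in these cases the assertion is classical.

Let $h$ be any other continuous P\'olya frequency function. By Schoenberg's
factorization \cite{karlin}, after a reflection if necessary,
$h=h_1*(b^{-1}e^{-t/b}\chi_{[0,\infty)})$ with $b>0$. Here $h_1$ is a P\'olya frequency
function, so it decays exponentially and its Fourier transform has no real zeros. It
is either continuous or a one-sided exponential. As $bh'=h_1-h$, the kernel $h$ is
admissible. The alternating periodization $E_1$ of $h_1$ is not identically zero, and
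\[
E-bE'=E_1,\qquad E(t)=\frac1{b(1+e^{-1/b})}\int_0^1E_1(t+u)e^{-u/b}\,du .
\]
If $h_1$ is a one-sided exponential, then $E_1$ is piecewise continuous and $|E_1|$ is
bounded below, so the zeros of $E$ are simple. If $h_1$ is continuous and
$E(t)=E'(t)=0$, then $E_1(t)=0$. The monotonicity in the proof of Lemma
\ref{zak.lem}(i), applied to $h_1$, shows that $E_1$ does not change sign on
$[t,t+1]$. The integral formula then gives $E(t)\ne0$, a contradiction.
\end{example}

For random noise, the cancellation allowed in $\|\cdot\|_{[L]}$ improves the exponent
at the critical rate from $1/2$ to $2/3$.

\begin{theorem}\label{gauss.tm}
Let $h$ be totally positive, and let $E$ have simple zeros. Let $X_{\eta,N}$ consist of
the signals in $X_\eta$ that vanish outside $[0,N]$. Let $y_n=Sx(n)+\sigma g_n$, with
independent standard Gaussian variables $g_n$. If $N$ exceeds a constant depending on
$h$, $\sigma\ge1/N$, and $s:=\sigma\sqrt{\log N}\le1$, then
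\[
\inf_{\mathcal A}\ \sup_{x\in X_{\eta,N}}\mathbb E\,d(\mathcal A(y),x)
\asymp\frac{s}{(s^{4/3}+\eta)^{1/4}},\qquad0\le\eta\le1 .
\]
\end{theorem}

\begin{proof}
Put $\ell=\lceil(s^{4/3}+\eta)^{-1/2}\rceil$. The right side is comparable to
$s\sqrt\ell$, and $\ell\le CN^{2/3}$.

Since $r(L)\le C/L$, a suitable constant multiple $L$ of $\ell$ satisfies
$r(L)\le\eta L$ when $\eta\ge s^{4/3}$, and $r(L)\le Cs\sqrt\ell$ otherwise. Let
$\chi=\chi_{[-N,2N]}$, and choose $x'\in X_{\eta,N}$ minimizing $\|(y-Sx')\chi\|_{[L]}$
to within $\sigma$. Then
\[
\|Sx-Sx'\|_{[L]}\le2\sigma\|g\chi\|_{[L]}+\sigma+Ce^{-\alpha N}.
\]
Here $\|g\chi\|_{[L]}$ is the largest modulus of $O(N^2)$ centered Gaussian variables
of variance at most $L$, so its mean is at most $C\sqrt{L\log N}$. The upper bound
follows from Theorem \ref{stable.tm}(i).

For the lower bound, take the test pair of the preceding proof with $E(a)=0$ and
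$\beta=cs/\sqrt\ell$, where $c$ is small. We have $\eta\le6/\ell^2$ and
$\beta\le1/\ell^2$. So $|I|\le14/\ell$ and $\max_I|E|\le C/\ell$, and (\ref{test}) gives
$\|e\|_2\le Ccs$. Place $M\asymp N/\ell$ integer translates of $x$ in $[0,N]$, with
spacing $2\ell+25$. Replacing one copy at a time by the corresponding translate of $x'$
gives $M$ signals in $X_{\eta,N}$, at mutual distance $\beta\ell=cs\sqrt\ell$.

The Kullback--Leibler divergences between their data are at most
$2\|e\|_2^2/\sigma^2\le Cc^2\log N$, which is at most $\frac14\log M$ for small $c$. By
Fano's inequality \cite{tsybakov}, any test among these signals errs with average
probability at least $3/4-\log2/\log M\ge1/2$. So the risk is at least $\beta\ell/4$.
\end{proof}

We end with an obstruction that applies to all admissible kernels. Whenever
$P_a(\zeta)=\sum_nh(n-a)\zeta^n$ has no zero on the unit circle, let $\nu(a)$ be its
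winding number about $0$.

\begin{theorem}\label{winding.tm}
Let $h$ be admissible. If $\nu(a)>\nu(b)$ for some $a<b$, then
$\inf_{\eps>0}\Err(\eps,0)>0$.
\end{theorem}

\begin{proof}
Put $a_i=a+(b-a)(\frac12+\frac1\pi\arctan i)$ for $i\in\Z$, so that
$a_{i+1}-a_i\ge c/(1+i^2)$. Let $B$ be the Hilbert space of real sequences $\Delta$
with $((1+i^2)\Delta_i)\in\ell^2(\Z)$. For small $\Delta\in B$, the points
$i+a_i+\Delta_i$ increase by at least $1$ at each step. As $h$ is admissible,
\[
\Psi(\Delta)(n)=\sum_i(-1)^i\int_{a_i}^{a_i+\Delta_i}h(n-i-t)\,dt
\]
defines a $C^1$ map from a neighborhood of $0$ in $B$ to $B$. Up to column signs,
$\Psi'(0)$ is equivalent to the operator on $\ell^2(\Z)$ with entries
$\frac{1+n^2}{1+i^2}h(n-i-a_i)$. This is a compact perturbation of the direct sum of
$(h(n-i-a))_{n,i<0}$ and $(h(n-i-b))_{n,i\ge0}$.

A Toeplitz operator with continuous nonvanishing symbol is Fredholm, with index minus
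the winding number of the symbol \cite{bs}. So $\Psi'(0)$ is Fredholm of index
$\nu(a)-\nu(b)>0$. Let $p>q$ be the dimensions of its kernel and cokernel. By the
implicit function theorem, there is a $p$-dimensional manifold through $0$ that $\Psi$
maps into a space of dimension $q$. By invariance of domain, there are arbitrarily
small $\Delta\ne\Delta'$ with $\Psi(\Delta)=\Psi(\Delta')$.

Keep only the transitions $i+a_i+\Delta_i$ and $i+a_i+\Delta_i'$ with $i\ge-2M$, and
translate by an integer to obtain two signals in $X_0$. Their samples differ by at
most $C\sup_{i<-2M}|\Delta_i-\Delta_i'|$, which tends to $0$ as $M\to\infty$. Their
distance tends to $\min\{1,\|\Delta-\Delta'\|_\infty\}>0$.
\end{proof}

\begin{example}
Let $h$ be Lipschitz, supported in $[0,2]$ and positive on $(0,2)$. By \cite{ras},
noiseless samples determine every bilevel causal signal at the critical rate. For
$0<a<1$ we have $P_a(\zeta)=h(1-a)\zeta+h(2-a)\zeta^2$. Suppose that $h(t+1)<h(t)$ and
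$h(t'+1)>h(t')$ for some $0<t<t'<1$. Then $\nu(1-t')=2$ and $\nu(1-t)=1$, so no
recovery procedure is stable at the critical rate. These inequalities persist under
small perturbations of $h$.
\end{example}

\section{Conclusion}

For a totally positive kernel, the single function $E$ decides whether bilevel causal
signals of unlimited length can be recovered stably at the critical rate. When they
can, it also determines the optimal error through (\ref{law}). B-splines of order at
least two and continuous P\'olya frequency functions attain the order
$\eps/\sqrt{\eps+\eta}$, which is the best possible among admissible kernels. The
constants in our upper bounds come from compactness and are not explicit, and we have
not shown that the delay of the algorithm is optimal. For admissible kernels that are
not totally positive, Theorems \ref{bounded.tm} and \ref{winding.tm} give necessary
conditions for stability, and a full characterization remains open.

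\end{document}
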